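\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title[Gumbel Fluctuations on the Torus]{Gumbel Fluctuations of First-Passage Percolation on Planar Riemannian Tori and Wide Lattice Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the passage time of the fastest loop that winds once around a torus. For planar Riemannian first-passage percolation driven by Gaussian white noise, on the square torus of side $n$, we prove that this passage time has Gumbel fluctuations. Its variance equals the point-to-point variance at distance $n/\log n$, up to powers of $\log\log n$. The proof uses concentration estimates of Basu, Sidoravicius, and Sly, and it works in any dimension in which they hold. For the lattice model on $\ZZ_n\times\ZZ_m^{d-1}$, in every dimension $d\geq2$, we obtain the Gumbel limit and exact asymptotics of the variance when $\log n\ll\log m\leq cn$. In both models the weights are smooth functions of Gaussian variables, bounded away from $0$ and $\infty$. The main tool is a ratio limit theorem for semiconcave functions of Gaussian variables.
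\end{abstract}

\maketitle

\section{Introduction}

\subsection{Definition of the models}
\noindent The passage time around a torus was studied by Benjamini, Kalai, and Schramm \cite{BKS}. Mati\'c, Radoi\v ci\'c, and Stefanica \cite{MRS} proved that, for two-valued weights and $d\geq3$, any fixed number of Fourier levels contributes $o(1)$ to its variance. This led them to ask how large the whole variance is. We find the limit law of the passage time and the size of its variance in two models with smooth weights.

Throughout, $d\geq2$ and $g:\RR\to\RR$ is a nonconstant $C^2$ function with bounded second derivative. We assume that $a=\inf g$ and $b=\sup g$ satisfy $0<a<b<\infty$.

In the \emph{lattice model}, the edge $e$ has weight $g(Z_e)$, where the $Z_e$ are independent standard Gaussian variables. The uniform distribution on $[a,b]$ is an example. The passage time of a path is the sum of its weights. On the graph $\ZZ_n\times\ZZ_m^{d-1}$, let $f^\tau_{n,m}$ be the least passage time of a self-avoiding cycle whose first coordinate has winding number one.

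The \emph{continuum model} is Riemannian first-passage percolation \cite{LW}, in the form used in \cite{BSS1,BSS2}. Here $g$ is also smooth and strictly increasing. Let $K\not\equiv0$ be a smooth, nonnegative, radially symmetric function that vanishes outside the unit ball. Let $\Xi$ be the convolution of $K$ with Gaussian white noise, on $\RR^d$ or on $(\RR/n\ZZ)^d$. The passage time of a rectifiable curve $\gamma$ is $\int_\gamma g(\Xi)\,ds$. On $(\RR/n\ZZ)^d$, let $f_n^\tau$ be the least passage time of a loop homotopic to the first coordinate circle.

In both models, $T(u,v)$ is the least passage time from $u$ to $v$ in the whole space. We write $T_x=T(0,xe_1)$ and $\mu=\lim_{x\to\infty}\EE[T_x]/x$.

The Gumbel distribution function is $G(x)=\exp(-e^{-x})$. Its mean is Euler's constant $\gamma_0$ and its variance is $\pi^2/6$. Since passage times are minima, we measure the distance from this law by
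\[
\mathcal D(f)=\sup_{x\in\RR}\left|\PP\left(\frac{\EE[f]-f}{\sqrt{\var(f)}}\leq x\right)-G\left(\gamma_0+\frac{\pi x}{\sqrt6}\right)\right|.
\]

\subsection{Limit law on the square torus}
Consider the continuum model and let $\sigma(x)=\sqrt{\var(T_x)}$. For $d=2$, Basu, Sidoravicius, and Sly showed that there are constants $\alpha,\vartheta,c,C>0$ such that
\begin{align}
\PP\big(|T_x-\mu x|\geq z\sigma(x)\big)&\leq Ce^{-cz^\vartheta}&&\text{for }x\geq1,\ z>0,\label{eq:H1}\\
c\,(x'/x)^\alpha\leq\sigma(x')/\sigma(x)&\leq C\,(x'/x)^{3/4}&&\text{for }x'\geq x\geq1.\label{eq:H2}
\end{align}
We quote these estimates from \cite[Theorem 2.1]{BSS2}. They are proved in \cite{BSS1} from a list of standard properties of the model, whose verification is deferred there to a companion paper.

\begin{theorem}\label{thm:square}
Consider the continuum model with $d=2$, or with any $d\geq3$ for which \eqref{eq:H1} and \eqref{eq:H2} hold. There is a constant $C$ such that for all large $n$,
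\begin{align}
\mathcal D(f_n^\tau)&\leq\frac{C\log\log n}{\sqrt{\log n}},\label{eq:squarelaw}\\
(\log\log n)^{-C}\leq\frac{\var(f_n^\tau)}{\var(T_{n/\log n})}&\leq(\log\log n)^C.\label{eq:squarevar}
\end{align}
\end{theorem}

The limit law is thus identified along the full sequence, with no information about the value or the existence of the fluctuation exponent. By \eqref{eq:H2} and \eqref{eq:squarevar}, the ratio $\var(T_n)/\var(f_n^\tau)$ lies between two positive powers of $\log n$. In this model the symmetry of the torus does lower the variance, but only by a logarithmic factor.

\subsection{Limit law on wide lattice tori}
For the lattice model we need no hypothesis on the dimension, the fluctuations, or the limit shape. Instead we need the torus to be wide. The answer involves the lower-tail rate function \cite{Kesten}
\begin{align}
J(y)=\lim_{n\to\infty}-\frac1n\log\PP(T_n\leq yn)=\inf_{n\geq1}-\frac1n\log\PP(T_n\leq yn).\label{eq:J}
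\end{align}
The limit exists, and is convex in $y$, by Harris's inequality. The function $J$ is nonincreasing, finite on $(a,\infty)$, and zero at $b$. It is positive at $a+\eta$ for small $\eta>0$. Indeed, a path from $0$ to $ne_1$ with passage time at most $(a+\eta)n$ has at most $(1+\eta/a)n$ edges. The exponential growth rate of the number of such paths tends to $0$ with $\eta$, while each of them is that fast with probability at most $e^{-cn}$.

\begin{theorem}\label{thm:wide}
Consider the lattice model with $d\geq2$, and fix $y_0>a$ with $J(y_0)>0$. There is a constant $C$ with the following property. Assume that $n\geq2$, $m\geq n^C$, and $(d-1)\log m\leq nJ(y_0)$. Let $y$ solve $nJ(y)=(d-1)\log m$, and let $-\lambda$ be either one-sided derivative of $J$ at $y$. Then
\begin{align}
\mathcal D(f^\tau_{n,m})+\left|\lambda^2\var(f^\tau_{n,m})-\frac{\pi^2}6\right|\leq C\sqrt{\frac{\log n}{\log m}}.\label{eq:wide}
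\end{align}
\end{theorem}

In this range, the fluctuations are asymptotically Gumbel and $\var(f^\tau_{n,m})\sim\pi^2/(6\lambda^2)$ as soon as $m$ grows faster than every power of $n$.

\subsection{Ratio limit theorem}
Let $Z=(Z_i)$ be a finite or countable sequence of independent standard Gaussian variables. Let $\Omega$ be the space of sequences of at most polynomial growth. It carries the law of $Z$ and is invariant under shifts by $\ell^2$.

\begin{definition}
A measurable function $X:\Omega\to\RR$ is \emph{$\kappa$-semiconcave} if $\theta\mapsto X(z+\theta h)-\kappa\theta^2|h|^2/2$ is concave on $\RR$ for all $z\in\Omega$ and $h\in\ell^2$.
\end{definition}

This is a one-sided bound on second derivatives with respect to the environment. The next theorem shows that it turns a rough tail estimate into a precise one.

\begin{theorem}\label{thm:ratio}
For every $\kappa_0>0$ there are constants $C$ and $\varepsilon_0>0$ with the following property. Let $X$ be $\kappa$-semiconcave and $p(t)=\PP(X(Z)\leq t)$. Let $t_*\in\RR$, $\lambda>0$, $H\geq3$, and $\Delta\geq\log H$ satisfy $\kappa\lambda\leq\kappa_0$ and $\varepsilon:=\sqrt{\Delta/H}\leq\varepsilon_0$. Assume that
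\begin{align}
p(t_*)\geq e^{-H-\Delta},\qquad p(t_*-u/\lambda)\leq e^{-H-u+\Delta}\quad\text{for }|u|\leq H.\label{eq:rough}
\end{align}
Then for all $u,u'\in[-\varepsilon H,\varepsilon H]$,
\begin{align}
\left|\log\frac{p(t_*-u'/\lambda)}{p(t_*-u/\lambda)}+u'-u\right|\leq C\varepsilon\,(1+|u'-u|).\label{eq:ratio}
\end{align}
\end{theorem}

The hypothesis allows an error of $e^{o(H)}$ in the probabilities. The conclusion gives their ratios, for bounded $u'-u$, up to a factor $1+o(1)$.

\subsection{Conjecture about two-valued weights}
The model of \cite{BKS,MRS} is not covered by our theorems, for two reasons. A two-valued weight is not a smooth function of a Gaussian variable. Also, for $m=n$ our method needs lattice analogues of \eqref{eq:H1}, \eqref{eq:H2}, and the curvature of the Euclidean ball. We expect the conclusion to be the same.

\begin{conjecture}
For i.i.d.\ weights on $\ZZ_n^d$, $d\geq2$, that take two positive values, $\mathcal D(f^\tau_{n,n})\to0$.
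\end{conjecture}

\subsection{Methods and related literature}
The torus passage time is essentially the minimum of $e^H$ independent copies of the passage time $X$ around a narrower tube. A Gumbel limit therefore requires the lower tail of $X$ to be locally exponential at probability $e^{-H}$. We prove this in two steps. First, we exchange the ends of optimal loops in two independent environments. This shows that the tail is log-concave up to a factor $e^{o(H)}$, and a tangent line gives \eqref{eq:rough}. Theorem \ref{thm:ratio} then removes the error.

Limit laws for passage times are known in exactly solvable models \cite{Johansson}, in thin cylinders \cite{CD}, at criticality \cite{KZ}, and on the complete graph \cite{Janson}. We know of no earlier limit law for a noncritical, nonsolvable, short-range model on a domain whose sides are comparable. Damron, Houdr\'e, and \"Ozdemir \cite{DHO} represented crossing times as minima over cylinders. Under a curvature assumption they deduced lower bounds on planar fluctuations, including bounds on higher central moments on the torus.

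The proof of Theorem \ref{thm:ratio} uses F\"ollmer's drift \cite{Follmer,Lehec}. Chen \cite{Chen} rescaled such a drift to prove a convexity property of the Laplace transforms of convex functions of Gaussian vectors. For $\kappa=0$, Ehrhard's inequality \cite{Ehrhard} gives closely related one-sided regularity of the tail. It does not apply directly to passage times, since a nonconstant positive function $g$ cannot be concave. Exchanging the ends of two paths is a classical way of proving log-concavity in combinatorics. Cutting and reflecting paths at a polynomial cost goes back to Alexander \cite{Alexander}.

Section \ref{sec:gauss} treats general semiconcave functions, and Section \ref{sec:swap} contains the exchange argument. Theorems \ref{thm:wide} and \ref{thm:square} are proved in Sections \ref{sec:lattice} and \ref{sec:continuum}. Constants $c,C>0$ may change from line to line. From Section \ref{sec:swap} on they depend only on the model and on $y_0$, and $n$ is large.

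\section{Semiconcave functions of the environment}\label{sec:gauss}

\subsection{Change of measure}
Write $Z=W_1$, where $(W_s)_{s\leq1}$ is a sequence of independent Brownian motions. Let $F$ be a bounded, strictly positive function of $Z$, and define $\QQ$ by $d\QQ/d\PP=F/\EE[F]$. The martingale representation theorem gives an adapted $\ell^2$-valued process $v$ such that
\begin{align}
\frac F{\EE[F]}=e^{N-\cE/2},\quad\text{where }N=\int_0^1v_s\cdot dW_s\ \text{ and }\ \cE=\int_0^1|v_s|^2\,ds<\infty.\label{eq:rep}
\end{align}
Let $I=\int_0^1v_s\,ds$, so that $|I|^2\leq\cE$. For every measurable $\varphi\geq0$ and every $\theta\in\RR$,
\begin{align}
\EE\left[\varphi(Z+\theta I)\,e^{-\theta N-\theta^2\cE/2}\right]\leq\EE[\varphi(Z)].\label{eq:gir}
\end{align}
Indeed, if $v$ is set to zero once $\int_0^s|v|^2$ reaches $k$, then Girsanov's theorem gives equality. Fatou's lemma gives \eqref{eq:gir} as $k\to\infty$.

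\subsection{Ratios of tail probabilities}
\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Let $Y=\lambda(t_*-X(Z))$ and $P(u)=\PP(Y\geq u)=p(t_*-u/\lambda)$. We will use that $\Delta=\varepsilon^2H\geq1$ and $e^{-\Delta}\leq1/H\leq\varepsilon^2$.

Take $F=e^{\min\{Y,H\}}$ in \eqref{eq:rep}. We have $\EE[F]=\int_{-\infty}^He^uP(u)\,du$. By \eqref{eq:rough}, this lies between $e^{-H-\Delta}$ and $e^{-H}+2He^{-H+\Delta}$. Therefore
\begin{align}
\big|\log\EE[F]+H\big|\leq3\Delta.\label{eq:norm}
\end{align}
Let $Y_\theta=\lambda(t_*-X(Z+\theta I))$, and let $D$ be the right derivative of $\theta\mapsto Y_\theta$ at $0$. By semiconcavity, $D$ exists and
\begin{align}
Y_\theta\geq Y+\theta D-\kappa_0\theta^2\cE/2\quad\text{for all }\theta\in\RR.\label{eq:tangent}
\end{align}

\emph{Step 1: $N$, $\cE$, and $D$ are close to $2H$.} Apply \eqref{eq:gir} with $\varphi=1$ and $-(1+\theta)$ in place of $\theta$, and then with $\varphi=F$. This gives
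\begin{align*}
\EE_\QQ\exp\left(\theta(N-\cE)-\theta^2\cE/2\right)&\leq1,\\
\EE_\QQ\exp\left(\min\{Y_\theta,H\}-\min\{Y,H\}-\theta N-\theta^2\cE/2\right)&\leq1.
\end{align*}
Let $B\geq1$ be a constant, and assume that $\theta_0:=B\varepsilon\leq1/8$. Let $\mathcal B$ be the event that one of the two exponents exceeds $\theta_0^2H$ for some $\theta\in\{\theta_0,-\theta_0\}$. By Markov's inequality,
\begin{align}
\QQ(\mathcal B)\leq4e^{-B^2\Delta}.\label{eq:bad}
\end{align}

Consider an outcome outside $\mathcal B$ with $|Y|\leq2\varepsilon H$. The first exponent gives $|N-\cE|\leq\theta_0(\cE/2+H)$. From \eqref{eq:rep} and \eqref{eq:norm} we get $|N-\cE/2-H|\leq5\theta_0H$. Subtraction yields $|\cE/2-H|\leq\theta_0(\cE/2+6H)$. It follows that
\begin{align}
\cE\leq4H,\qquad|\cE-2H|\leq16\theta_0H,\qquad|N-2H|\leq13\theta_0H.\label{eq:NE}
\end{align}
For $\theta=\pm\theta_0$, the second exponent now gives $\min\{Y_\theta,H\}\leq Y+\theta N+3\theta_0^2H$. The right-hand side is at most $7\theta_0H<H$, so the minimum equals $Y_\theta$. Comparing with \eqref{eq:tangent} for both signs of $\theta$, we obtain $|D-N|\leq(3+2\kappa_0)\theta_0H$. Hence
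\begin{align}
|D-2H|\leq(16+2\kappa_0)\theta_0H.\label{eq:D}
\end{align}

\emph{Step 2: moving the threshold.} Let $\psi(u)=\log P(u)+u+H$. We claim that for each $A\geq1$ there is a constant $C_A$, depending also on $\kappa_0$, such that the following holds for small $\varepsilon$. If $|u|\leq\varepsilon H$ and $\psi(u)\geq-A\Delta$, then
\begin{align}
\psi(u+x)\geq\psi(u)-C_A\,\varepsilon(1+|x|)\quad\text{for }|x|\leq2\varepsilon H.\label{eq:move}
\end{align}

Take $B=A+2$ in Step 1, and let $\mathcal A=\{u\leq Y\leq2\varepsilon H\}\setminus\mathcal B$. Since $F\geq e^u$ on $\{Y\geq u\}$, the bounds \eqref{eq:norm} and \eqref{eq:bad} imply
\[
\PP(\mathcal B\cap\{Y\geq u\})\leq e^{-u}\,\EE[F]\,\QQ(\mathcal B)\leq4e^{(A+3-B^2)\Delta}P(u)\leq4e^{-\Delta}P(u).
\]
By \eqref{eq:rough}, we also have $P(2\varepsilon H)\leq e^{(A+1)\Delta-\varepsilon H}P(u)\leq e^{-\Delta}P(u)$. Therefore
\begin{align}
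\PP(\mathcal A)\geq(1-5\varepsilon^2)P(u).\label{eq:A}
\end{align}

Let $\zeta=\big((16+2\kappa_0)B+4\kappa_0\big)\varepsilon$, which we may assume to be at most $1$. Set $\theta=(x+\zeta|x|)/(2H)$. Then $|\theta|\leq|x|/H\leq2\varepsilon$. On $\mathcal A$, the bounds \eqref{eq:tangent}, \eqref{eq:NE}, and \eqref{eq:D} give
\begin{align*}
Y_\theta-Y&\geq2H\theta-(16+2\kappa_0)B\varepsilon|x|-4\kappa_0\varepsilon|x|=x,\\
\theta N+\theta^2\cE/2&\leq x+(\zeta+13B\varepsilon+4\varepsilon)|x|.
\end{align*}
We apply \eqref{eq:gir} to the indicator of $\{Y\geq u+x\}$ and keep only the event $\mathcal A$ on the left. This gives
\[
P(u+x)\geq e^{-x-(\zeta+13B\varepsilon+4\varepsilon)|x|}\,\PP(\mathcal A).
\]
Together with \eqref{eq:A}, this proves \eqref{eq:move}.

\emph{Step 3: conclusion.} By \eqref{eq:rough}, we may use \eqref{eq:move} with $A=1$ and $u=0$. It shows that $\psi\geq-(1+2C_1)\Delta$ on $[-\varepsilon H,\varepsilon H]$. Hence \eqref{eq:move} holds with $A=1+2C_1$ at every point of this interval. Applying it from $u$ to $u'$, and from $u'$ to $u$, gives \eqref{eq:ratio}.
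\end{proof}

\subsection{Criterion for the Gumbel law}
\begin{proposition}\label{prop:gumbel}
Assume the hypotheses of Theorem \ref{thm:ratio}, with a possibly smaller $\varepsilon_0=\varepsilon_0(\kappa_0)$. Let $f$ be a random variable with $\EE[\lambda^4(f-t_*)^4]\leq e^\Delta$. Assume that there are numbers $\nu_\pm$ with $|\log\nu_\pm-H|\leq\varepsilon$ such that for all $t$,
\begin{align}
(1-p(t))^{\nu_+}-e^{-4\Delta}\leq\PP(f>t)\leq(1-p(t))^{\nu_-}.\label{eq:sandwich}
\end{align}
Then $\mathcal D(f)+|\lambda^2\var(f)-\pi^2/6|\leq C\varepsilon$, where $C$ depends only on $\kappa_0$.
\end{proposition}

\begin{proof}
Let $P(u)=p(t_*-u/\lambda)$. By \eqref{eq:rough} and \eqref{eq:ratio}, the nonincreasing function $\log P+H$ changes sign on $[-3\Delta,3\Delta]$, and its jumps there are at most $C\varepsilon$. Choose $u_0$ in this interval with $|\log P(u_0)+H|\leq C\varepsilon$.

Let $R=\varepsilon H/2=\Delta/(2\varepsilon)$, and let $|x|\leq R$. Then $P(u_0+x)\leq e^{-H/2}\leq\varepsilon$, and \eqref{eq:ratio} gives
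\[
-\nu_\pm\log\big(1-P(u_0+x)\big)=\exp\big(-x+O(\varepsilon(1+|x|))\big).
\]
Set $V=\lambda(t_*-f)-u_0$. Since $G'(x)\leq Ce^{-|x|}$, the bounds \eqref{eq:sandwich} imply
\begin{align}
|\PP(V<x)-G(x)|\leq C\varepsilon(1+|x|)e^{-|x|/2}+e^{-4\Delta}\quad\text{for }|x|\leq R.\label{eq:cdf}
\end{align}
In particular, $\PP(|V|>R)\leq Ce^{-4\Delta}$, and $|\PP(V\leq x)-G(x)|\leq C\varepsilon$ for all $x$.

We have $\EE[V^4]\leq Ce^\Delta$. The Cauchy--Schwarz inequality therefore gives $\EE[V^2;|V|>R]\leq Ce^{-\Delta}\leq C\varepsilon$. Also, $R^2e^{-4\Delta}\leq e^{-2\Delta}\leq\varepsilon$. Integrating \eqref{eq:cdf}, we obtain $\EE[V]=\gamma_0+O(\varepsilon)$ and $\var(V)=\pi^2/6+O(\varepsilon)$. The proposition follows because $G'(x)$ and $xG'(x)$ are bounded.
\end{proof}

\subsection{Lower bound on the tail}
The following estimate is needed only for the continuum model.

\begin{proposition}\label{prop:lowertail}
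Let $X$ be $\kappa$-semiconcave, and let $t<t'$ and $q>0$. Assume that $\PP(X\leq t)\geq q$ and $\PP(X\geq t')\geq q$. There is a constant $C=C(q)$ such that for all $k\geq1$,
\[
\PP\big(X\leq t-k(t'-t)+C\kappa k^2\big)\geq e^{-Ck^2}.
\]
\end{proposition}

\begin{proof}
Take $F=1_{\{X\leq t\}}+q^2/4$ in \eqref{eq:rep}. Then $\QQ(X>t)\leq q/4$ and $d\QQ/d\PP\leq2/q$. By Girsanov's theorem, $Z-I$ is a standard Gaussian sequence under $\QQ$, and $\EE_\QQ[\cE]\leq2\log(2/q)$. Hence, for large $C$, the event
\[
\{X(Z)\leq t,\ X(Z-I)\geq t',\ \cE\leq C\}
\]
has $\QQ$-probability at least $q/2$, and $\PP$-probability at least $q^2/4$. On this event $N\leq C$ by \eqref{eq:rep}. Semiconcavity at the points $\theta=-1,0,k$ gives $X(Z+kI)\leq t-k(t'-t)+C\kappa k^2$. It remains to apply \eqref{eq:gir} with $\theta=k$.
\end{proof}

\section{Passage times around a tube}\label{sec:swap}

This section applies to both models. The \emph{tube} of width $r$ consists of the points of the torus whose last $d-1$ coordinates lie in $[0,r]$. The width will always be much smaller than the transversal side of the torus. Let $X$ be defined like $f^\tau$, using only the loops in the tube, and let $p(t)=\PP(X\leq t)$.

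In the continuum model, $Z$ is the sequence of coefficients of the white noise in the real Fourier basis of the torus. Since $K$ is smooth, the series for $\Xi$ converges uniformly for every element of $\Omega$. A shift by $h\in\ell^2\cong L^2$ adds $K*h$ to $\Xi$.

\begin{proposition}\label{prop:semi}
The function $X$ is $\kappa$-semiconcave for a constant $\kappa$ that does not depend on $n$ or $r$. In the continuum model, the same holds for the passage time between two points at distance at most $n$ in the periodic lift of the environment to $\RR^d$.
\end{proposition}

\begin{proof}
An infimum of concave functions is concave. In the lattice model, the passage time of a cycle $\gamma$ has second derivative $\sum_{e\in\gamma}g''(z_e)h_e^2\leq\|g''\|_\infty|h|^2$ in the direction $h$. This proves the lattice case.

In the continuum model, an optimal curve has Euclidean length at most $bn/a$. Its lift therefore meets a bounded number of lifts of any unit ball. Between the first and last visits to one of them, it has length at most $2b/a$, since otherwise a segment would be faster. Thus the infimum can be restricted to the deterministic family of curves whose length in every unit ball is at most a constant $C_0$. For such a curve $\gamma$, the second derivative in the direction $h$ is at most
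\[
\|g''\|_\infty\int_\gamma(K*h)^2\,ds\leq\|g''\|_\infty\|K\|_2^2\int_\gamma\int_{B(x,1)}h^2\,dy\,ds(x)\leq C_0\|g''\|_\infty\|K\|_2^2\,|h|^2.\qedhere
\]
\end{proof}

For $0\leq x\leq x'<n$, let $S[x,x']$ be the least passage time of a path in $[x,x']\times[0,r]^{d-1}$ that joins the two end faces. Set $S[x,x']=0$ if $x'<x$. Fix an integer $M$ and let $\rho=n/M$. We require $\rho=1$ in the lattice model and $\rho\geq2$ in the continuum model. For $0\leq j<M$, define
\[
U_j=S[0,j\rho],\qquad V_j=S[(j+1)\rho,n-2].
\]
These two variables depend on disjoint parts of the noise, so they are independent.

Lift an optimal loop in the tube to a periodic path, and start this path at its last visit to $\{x_1=0\}$. It then stays in $\{x_1\geq0\}$, and after one period it is in $\{x_1=n\}$. For $0\leq j<M$, let $h_j$ be its passage time up to the first visit to $\{x_1=j\rho\}$. Let $h_M=X$. Then $h_0=0$, and
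\begin{align}
U_j\leq h_j,\qquad V_j\leq h_M-h_{j+1}.\label{eq:UV}
\end{align}

The next proposition shows that $p$ is approximately log-concave whenever two crossings can be glued into a loop at a small cost.

\begin{proposition}\label{prop:swap}
Let $A\geq1$, $\delta>0$, and $\beta,\eta\geq0$. Assume that, with probability at least $1-\eta$, we have $h_{j+1}-h_j\geq\beta$ for all $j$. Assume also that
\begin{align}
\PP(U_j+V_j+\beta\leq s)\leq A\,p(s+\delta)+\eta\quad\text{for all }j\text{ and }s.\label{eq:glue}
\end{align}
Then there is a convex nonincreasing function $\cJ:\RR\to[0,\infty]$ such that for all $t$,
\begin{align}
p(t)\leq\max\left\{e^{-\cJ(t)},\sqrt{8MA\eta}\right\},\qquad e^{-\cJ(t)}\leq2MA^2\,p(t+2\delta).\label{eq:convex}
\end{align}
\end{proposition}

The proof uses an elementary fact, which is proved in the Appendix.

\begin{proposition}\label{prop:envelope}
Let $q:\RR\to[0,1]$ be nondecreasing, and let $B\geq1$ and $\delta>0$. Assume that
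\[
q(t_0)q(t_1)\leq B\,q(s+\delta)\,q(t_0+t_1-s+\delta)\quad\text{whenever }t_0\leq s\leq t_1.
\]
Then there is a convex nonincreasing $\cJ:\RR\to[0,\infty]$ such that $q(t)\leq e^{-\cJ(t)}\leq Bq(t+2\delta)$ for all $t$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:swap}]
Fix $t_0\leq s\leq t_1$ and let $s'=t_0+t_1-s$. Take two independent environments, and use primes for the random variables of the second one. Suppose that $X\leq t_0$, that $X'\leq t_1$, and that all increments of $(h_j)$ and $(h'_j)$ are at least $\beta$. Raise $h_M$ to $t_0$ and $h'_M$ to $t_1$. This preserves \eqref{eq:UV} and the bounds on the increments.

The difference $h'_j-h_j$ starts at $0$ and ends at $t_1-t_0$. Hence there is an index $j$ with
\[
h'_j-h_j\leq s-t_0\leq h'_{j+1}-h_{j+1}.
\]
For this index, \eqref{eq:UV} gives
\begin{align*}
U'_j+V_j+\beta&\leq h'_j+t_0-h_{j+1}+\beta\leq t_0+h'_j-h_j\leq s,\\
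U_j+V'_j+\beta&\leq h_j+t_1-h'_{j+1}+\beta\leq t_1-h'_{j+1}+h_{j+1}\leq s'.
\end{align*}
For each fixed $j$, the variables $U_j,V_j,U'_j,V'_j$ are independent. A union bound over $j$ and \eqref{eq:glue} imply
\begin{align*}
p(t_0)p(t_1)&\leq2\eta+\sum_{j<M}\PP(U_j+V_j+\beta\leq s)\,\PP(U_j+V_j+\beta\leq s')\\
&\leq MA^2\,p(s+\delta)\,p(s'+\delta)+4MA\eta.
\end{align*}
Let $q(t)=p(t)$ if $p(t)\geq\sqrt{8MA\eta}$, and let $q(t)=0$ otherwise. If $q(t_0)>0$, then $q=p$ on $[t_0,\infty)$, and $4MA\eta\leq p(t_0)p(t_1)/2$. Thus Proposition \ref{prop:envelope} applies to $q$ with $B=2MA^2$.
\end{proof}

\section{The lattice model}\label{sec:lattice}

In this section $r=n^2$, $M=n$, and $\rho=1$.

\begin{proposition}\label{prop:latticeglue}
For all $0\leq j<n$ and $s\in\RR$,
\[
\PP(U_j+V_j\leq s)\leq n^C\min\big\{p(s+C),\ \PP(T_n\leq s+C)\big\}.
\]
\end{proposition}

\begin{proof}
We may assume that $s\leq bn$, and we may work in $\ZZ^d$. If $U_j+V_j\leq s$, there are two disjoint self-avoiding crossings with total passage time at most $s$. For $j\geq n-2$ the second one is absent. List the steps of the first crossing, followed by those of the second. For $2\leq i\leq d$, let $D_i$ be the total displacement of these steps in the direction $e_i$. Place the $i$-th mark at a moment when the accumulated displacement in this direction equals $\lfloor D_i/2\rfloor$.

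The marks cut the crossings into at most $d+1$ edge-disjoint pieces. For each piece, record its endpoints, its passage time rounded up, and which marks precede it. There are at most $n^C$ possible records.

Fix a record. Let $E_l$ be the event that the endpoints of the $l$-th piece are joined in $\{0\leq x_1\leq n-1\}$ within the recorded time. By the van den Berg--Kesten inequality \cite{BK,Kesten}, the record occurs with probability at most $\prod_l\PP(E_l)$.

We now move the pieces. For each $i$, reflect the $i$-th coordinate of all pieces that follow the $i$-th mark. Let $o$ be a central vertex of $\{0\}\times[0,r]^{d-1}$. Translate the pieces orthogonally to $e_1$ so that they form a chain starting at $o$, with one extra edge between the two crossings. These isometries preserve the slab and the probabilities $\PP(E_l)$. The displacement of the chain in the direction $e_i$ is $2\lfloor D_i/2\rfloor-D_i\in\{0,-1\}$. Hence at most $d+1$ further edges extend it to $o+ne_1$, and only the last vertex lies in $\{x_1=n\}$.

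By Harris's inequality, the moved events all occur with probability at least $\prod_l\PP(E_l)$. In that case there is a path from $o$ to $o+ne_1$ with passage time at most $s+C$. It has $O(n)$ edges, so it stays in the tube. After its loops are erased, it projects to a self-avoiding cycle with winding number one. Summing over the records completes the proof.
\end{proof}

\begin{proposition}\label{prop:rate}
For all $t\leq bn$,
\[
n^{-C}p(t-C)\leq e^{-nJ(t/n)}\leq n^Cp(t+C).
\]
\end{proposition}

\begin{proof}
We have $U_{n-2}\leq X$ and $V_{n-2}=0$. The first inequality thus follows from Proposition \ref{prop:latticeglue} and \eqref{eq:J}.

By Proposition \ref{prop:latticeglue}, we may use Proposition \ref{prop:swap} with $\beta=\eta=0$, $A=n^C$, and $\delta=C$. Let $\cJ$ be the resulting function.

Suppose that $T_{kn}\leq kt$. A geodesic then has at most $kbn/a$ edges. It contains successive crossings of the disjoint slabs $\{in\leq x_1\leq in+n-2\}$, for $0\leq i<k$. Let $z_i$ be the starting point of the $i$-th crossing. The number of possible sequences $(z_i)$ is at most
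\[
e^{kb/a}\Big(\sum_{z\in\ZZ^d}e^{-|z|_1/n}\Big)^k\leq n^{Ck}.
\]
Let $t_i$ be the passage time of the $i$-th crossing, truncated at $bn$ and rounded up. There are at most $n^{Ck}$ sequences $(t_i)$, and their averages are at most $t+1$.

The translate of $U_{n-2}$ whose left face is centered at $z_i$ is at most $t_i$. This is automatic if $t_i\geq bn$, and otherwise the crossing is too short to leave the translated tube. For fixed $(z_i)$ these translates are independent. Proposition \ref{prop:latticeglue}, \eqref{eq:convex}, and the convexity of $\cJ$ give
\[
\PP(T_{kn}\leq kt)\leq n^{Ck}\max_{(t_i)}\prod_{i<k}p(t_i+C)\leq n^{Ck}e^{-k\cJ(t+1+C)}.
\]
Take the $k$-th root, let $k\to\infty$, and use the second inequality in \eqref{eq:convex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
If the constant in the theorem is large, its assumptions force $n$ to be large and $m\geq n^4$. Since $y\geq y_0$ and $J(y)>0=J(b)$, convexity gives $0<\lambda\leq C$. It also gives $J(y')\geq J(y)+\lambda(y-y')$ for all $y'$.

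Let $H=(d-1)\log(m/r)=nJ(y)+O(\log n)$. Let $t_*=ny+C$, with $C$ from Proposition \ref{prop:rate}. That proposition yields \eqref{eq:rough} with $\Delta=C'\log n$, for a large constant $C'$. We may also assume that $\Delta\geq\log H$ and $\lambda^4(f^\tau_{n,m}-t_*)^4\leq e^\Delta$, because $H$ and $f^\tau_{n,m}$ are $O(n)$. The number $\varepsilon=\sqrt{\Delta/H}$ is of order $\sqrt{\log n/\log m}$. It is at most $\varepsilon_0$ if the constant in the theorem is large.

The torus contains $\nu_-=\lfloor m/(r+1)\rfloor^{d-1}$ disjoint translates of the tube. An optimal cycle has at most $bn/a$ edges, so it lies in one of $\nu_+=\lceil m/(r-\lceil bn/a\rceil)\rceil^{d-1}$ fixed overlapping translates. Independence and Harris's inequality give \eqref{eq:sandwich}. Moreover, $|\log\nu_\pm-H|\leq C/n\leq\varepsilon$. Propositions \ref{prop:semi} and \ref{prop:gumbel} now imply \eqref{eq:wide}.
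\end{proof}

\section{The continuum model}\label{sec:continuum}

On the square torus $H$ is of order $\log n$, so a gluing cost $n^C$ is too large. We use \eqref{eq:H1} and \eqref{eq:H2} to reduce it to $n^{o(1)}$.

\subsection{Scales and geometry of geodesics}
Define
\begin{gather*}
L=e^{(\log\log n)^2},\qquad M=\lceil L^{3/\alpha}\rceil,\qquad\rho=n/M,\qquad\eta_0=\exp(-L^{\vartheta/2}),\\
\Theta=L\sigma(n),\qquad\delta=\sigma(n)/L,\qquad r=L\sqrt{n\Theta},\qquad w=\delta\sqrt{\rho/\Theta}.
\end{gather*}
Here $L=n^{o(1)}$, while $L$ and $\log(1/\eta_0)$ exceed every power of $\log n$. By \eqref{eq:H2}, we have $cn^\alpha\leq\sigma(n)\leq Cn^{3/4}$ and $L\sigma(4\rho)=o(\delta)$. It follows that $\delta\to\infty$ and
\begin{align}
\sqrt n\leq r\leq n^{8/9},\qquad\Theta+w=o(\rho),\qquad r^2/\rho=o(w),\qquad r/w\leq L^C.\label{eq:scales}
\end{align}

We use $T(u,v)$ both for the environment on $\RR^d$ and for the periodic lift of the environment on the torus. If $|u-v|\leq an/(4b)$, a geodesic from $u$ to $v$ has length at most $n/4$, and the two passage times have the same law. Let $\Phi(u,v)=T(u,v)-\mu|u-v|$. In either environment, let $\cG$ be the event that for all $u,v\in[-n^2,n^2]^d$,
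\[
|\Phi(u,v)|\leq\delta\ \text{ if }|u-v|\leq4\rho,\qquad|\Phi(u,v)|\leq\Theta\ \text{ if }|u-v|\leq\frac{an}{4b}.
\]
The function $\Phi$ has a deterministic Lipschitz constant. Hence \eqref{eq:H1}, \eqref{eq:H2}, and a union bound over pairs of integer points give $\PP(\cG^c)\leq\eta_0$.

On $\cG$ we have $|\Phi(u,v)|\leq C\Theta$ whenever $|u|,|v|=O(n)$. For the upper bound, cut the segment from $u$ to $v$ into a bounded number of short pieces. For the lower bound, do the same with a geodesic. Consequently, every point $z$ of a geodesic from $u$ to $v$ satisfies
\begin{align}
|u-z|+|z-v|\leq|u-v|+C\Theta.\label{eq:ellipse}
\end{align}
Thus $z$ is within $C\sqrt{n\Theta}=Cr/L$ of the line through $u$ and $v$, and its projection to this line is within $C\Theta$ of the segment. In particular, on $\cG$, geodesics between points of the axis of the tube at distance at most $n$ stay in the tube.

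\begin{proposition}\label{prop:regular}
Assume that $|u|,|v|\leq2n$, $|u-v|\geq\rho$, and $|v'-v|\leq w$. Then, on $\cG$, we have $\Phi(u,v')\leq\Phi(u,v)+C\delta$.
\end{proposition}

\begin{proof}
Choose $z$ on a geodesic from $u$ to $v$ with $|z-v|=\rho$. Then
\[
T(u,v')\leq T(u,z)+T(z,v')\leq T(u,v)+\mu(|z-v'|-\rho)+2\delta.
\]
Let $e=(v-u)/|v-u|$ and $e'=(v-z)/\rho$. Since $|u-z|\geq|u-v|-\rho\,e\cdot e'$, the bound \eqref{eq:ellipse} gives $|e-e'|\leq C\sqrt{\Theta/\rho}$. We also have
\[
|z-v'|\leq\rho+e'\cdot(v'-v)+\frac{w^2}{2\rho},\qquad|u-v'|\geq|u-v|+e\cdot(v'-v).
\]
Therefore $\Phi(u,v')-\Phi(u,v)\leq2\delta+Cw\sqrt{\Theta/\rho}+Cw^2/\rho\leq C\delta$.
\end{proof}

\subsection{Gluing of crossings}
\begin{proposition}\label{prop:cross}
For $0\leq x\leq n-2$ and $s\in\RR$,
\[
\PP(S[0,x]\leq s)\leq L^C\,\PP(T_x\leq s+C\delta)+\eta_0.
\]
\end{proposition}

\begin{proof}
The variable $S[0,x]$ has the same law in $\RR^d$ as on the torus, so we work in $\RR^d$.

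Suppose first that $x\leq4\rho$. Every crossing contains two points at distance $x$. Hence, on $\cG$, we have $T_x\leq\mu x+\delta\leq S[0,x]+2\delta$.

Now suppose that $x>4\rho$. Choose $w$-nets of the two end faces with at most $L^C$ points. Let $u,v$ be the endpoints of an optimal crossing, and let $u',v'$ be net points within distance $w$ of them. Then $S[0,x]\geq\mu x+\Phi(u,v)$. By \eqref{eq:scales},
\[
x\leq|u'-v'|\leq x+Cr^2/\rho\leq x+w.
\]
Let $v''$ be the point of the segment $[u',v']$ at distance $x$ from $u'$. On $\cG$, three applications of Proposition \ref{prop:regular} give $\Phi(u',v'')\leq\Phi(u,v)+C\delta$. Thus $T(u',v'')\leq S[0,x]+C\delta$. There are at most $L^C$ possible pairs $(u',v'')$. By invariance under isometries, the passage time of each fixed pair has the law of $T_x$.
\end{proof}

\begin{proposition}\label{prop:contconvex}
There is a convex nonincreasing $\cJ:\RR\to[0,\infty]$ such that for all $t$,
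\begin{align}
p(t)\leq\max\{e^{-\cJ(t)},\eta_0^{1/3}\},\qquad e^{-\cJ(t)}\leq L^Cp(t+C\delta).\label{eq:contconvex}
\end{align}
\end{proposition}

\begin{proof}
We verify the hypotheses of Proposition \ref{prop:swap} with $\beta=\mu\rho-\delta$. The part of the optimal loop that corresponds to $h_{j+1}-h_j$ contains two points at distance $\rho$. Hence $h_{j+1}-h_j\geq\beta$ on $\cG$.

The variables $U_j$ and $V_j$ are crossing times of boxes whose lengths $x$ and $x'$ satisfy $n-\rho-2\leq x+x'\leq n-\rho$. Since they are independent, we can apply Proposition \ref{prop:cross} to each in turn. This gives
\begin{align}
\PP(U_j+V_j\leq s)\leq L^C\,\PP(T_x+T'_{x'}\leq s+C\delta)+L^C\eta_0,\label{eq:two}
\end{align}
where $T'_{x'}$ is a copy of $T_{x'}$ independent of $T_x$.

Place segments of lengths $x$ and $x'$ on the axis of the tube, separated by two gaps of equal length. Extend each segment by $\rho/8$ at both ends, and consider the corresponding sections of the tube. Let $\hat T$ and $\hat T'$ be the passage times between the endpoints of the segments, restricted to these sections. The sections are at distance at least $\rho/4$, so $\hat T$ and $\hat T'$ are independent. Each has the same law as its counterpart in $\RR^d$. There, by \eqref{eq:ellipse} and \eqref{eq:scales}, the restriction has no effect on $\cG$. Hence
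\[
\PP(T_x+T'_{x'}\leq s)\leq\PP(\hat T+\hat T'\leq s)+2\eta_0.
\]
On the torus, on $\cG$, the gaps can be bridged inside the tube in total time at most $\mu\rho+C\delta$. Thus $X\leq\hat T+\hat T'+\beta+C\delta$ on $\cG$. Together with \eqref{eq:two}, this proves \eqref{eq:glue} with $L^C$, $C\delta$, and $L^C\eta_0$ in place of $A$, $\delta$, and $\eta$.
\end{proof}

\subsection{The scale of fluctuations}
Let $\ell=n/\log n$ and $\Gamma=\sigma(\ell)(\log\log n)^{3/\vartheta}$. By \eqref{eq:H2},
\begin{align}
\delta\leq CL^{-1}(\log n)^{3/4}\,\Gamma.\label{eq:deltasmall}
\end{align}

\begin{proposition}\label{prop:three}
The distribution function $p$ satisfies
\begin{align}
p(\mu n+\Gamma\log n)&\geq1/2,\label{eq:p1}\\
p(\mu n-4\Gamma\log n)&\leq2n^{-d},\label{eq:p2}\\
p(\mu n-6\Gamma\log n)&\geq\exp\big(-(\log\log n)^C\log n\big).\label{eq:p3}
\end{align}
\end{proposition}

\begin{proof}
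Let $k=\lceil\log n\rceil$, and divide the axis of the tube into $k$ segments of length $x=n/k$. On $\cG$, the variable $X$ is at most the sum of the $k$ passage times between consecutive endpoints. Each of them has the law of $T_x$. By \eqref{eq:H1} and \eqref{eq:H2}, $\EE|T_x-\mu x|\leq C\sigma(x)=o(\Gamma)$. Markov's inequality gives \eqref{eq:p1}.

By \eqref{eq:H1}, the fourth central moment of $T_x$ is at most $C\sigma(x)^4$. Hence the positive and negative parts of $T_x-\EE[T_x]$ have mean at least $c\sigma(x)$. By the Paley--Zygmund inequality, each of them exceeds $c\sigma(x)$ with probability at least $c$. Propositions \ref{prop:semi} and \ref{prop:lowertail} now give
\[
\PP\big(T_x\leq\mu x-z\sigma(x)\big)\geq e^{-Cz^2}\quad\text{for }1\leq z\leq c\sigma(x).
\]
Take $z=6\Gamma/\sigma(x)$. The field $\Xi$ has nonnegative covariances, so its monotone functions satisfy the FKG inequality \cite{Pitt}. Thus all $k$ passage times are at most $\mu x-6\Gamma$ with probability at least $e^{-Ckz^2}$. Subtracting $\PP(\cG^c)$ gives \eqref{eq:p3}.

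To prove \eqref{eq:p2}, we work on $\cG$. Define the \emph{gain} of an index interval $[i,i']\subseteq[0,M]$ as $\mu(i'-i)\rho-(h_{i'}-h_i)$. A single step has gain at most $\delta$, and $[0,M]$ has gain $\mu n-X$. Split $[0,M]$ from left to right, as follows. The interval that starts at $i$ ends at the first $i'>i$ for which its gain is at least $\Gamma$, or $(i'-i+1)\rho>\ell$, or $i'=M$.

Every interval has gain at most $\Gamma+\delta$. At most $2\log n+1$ of them have gain less than $\Gamma$. Since $\delta=o(\Gamma)$, the inequality $X\leq\mu n-4\Gamma\log n$ forces at least $k$ intervals to have gain at least $\Gamma$. For each of those, $(i'-i)\rho\leq\ell$ and
\[
S[i\rho,i'\rho-2]\leq\mu(i'-i)\rho-\Gamma.
\]
By Proposition \ref{prop:cross}, \eqref{eq:H1}, and \eqref{eq:H2}, for fixed $i$ and $i'$ this event has probability at most $q=L^Ce^{-c(\log\log n)^3}+\eta_0$. The events that correspond to intervals with disjoint interiors are independent. Therefore $p(\mu n-4\Gamma\log n)\leq(M^2q)^k+\eta_0$. This proves \eqref{eq:p2}, because $M^2q\to0$.
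\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:square}]
Let $H=(d-1)\log(n/r)$. By \eqref{eq:scales}, we have $\frac19\log n\leq H\leq(d-1)\log n$. Proposition \ref{prop:three}, \eqref{eq:contconvex}, and \eqref{eq:deltasmall} give
\begin{gather*}
\cJ(\mu n+\Gamma\log n)\leq1,\qquad\cJ(\mu n-5\Gamma\log n)>H,\\
\cJ(\mu n-6\Gamma\log n)\leq(\log\log n)^C\log n.
\end{gather*}
The convex function $\cJ$ is finite and continuous to the right of $\mu n-6\Gamma\log n$. Hence $\cJ(t)=H$ for some $t$ between $\mu n-5\Gamma\log n$ and $\mu n+\Gamma\log n$. Let $-\lambda$ be a one-sided derivative of $\cJ$ at $t$. Comparison with the chords on the two sides of $t$ gives
\begin{align}
\frac{H-1}{6\Gamma\log n}\leq\lambda\leq\frac{(\log\log n)^C}{\Gamma}.\label{eq:lambda}
\end{align}
In particular, $\lambda\to0$, and $\lambda\delta\to0$ by \eqref{eq:deltasmall}.

Let $t_*=t+C\delta$, with $C$ from \eqref{eq:contconvex}. Let $\Delta=C'(\log\log n)^2$ for a large constant $C'$. Then $p(t_*)\geq L^{-C}e^{-H}\geq e^{-H-\Delta}$. For $|u|\leq H$, the tangent line of $\cJ$ at $t$ gives
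\[
p(t_*-u/\lambda)\leq\max\{e^{-H-u+C\lambda\delta},\eta_0^{1/3}\}\leq e^{-H-u+\Delta}.
\]
In view of Proposition \ref{prop:semi}, the hypotheses of Theorem \ref{thm:ratio} hold, with $\varepsilon$ of order $\log\log n/\sqrt{\log n}$.

The torus contains $\nu_-=\lfloor n/(r+2)\rfloor^{d-1}$ translates of the tube with independent environments. An optimal loop on the torus lifts to a geodesic from some point $u\in[0,n]^d$ to $u+ne_1$. By \eqref{eq:ellipse}, on $\cG$ it lies in one of $\nu_+=\lceil n/(r-Cr/L)\rceil^{d-1}$ fixed overlapping translates. Independence, the FKG inequality, and $\eta_0\leq e^{-4\Delta}$ give \eqref{eq:sandwich}. Moreover, $|\log\nu_\pm-H|\leq C/L\leq\varepsilon$.

Finally, $|f_n^\tau-\mu n|\leq C\Theta$ on $\cG$, and $f_n^\tau\leq bn$ always. Hence $\EE[\lambda^4(f_n^\tau-t_*)^4]\leq L^C\leq e^\Delta$. Proposition \ref{prop:gumbel} now gives \eqref{eq:squarelaw}, and also $\lambda^2\var(f_n^\tau)\to\pi^2/6$. The bounds \eqref{eq:squarevar} follow from \eqref{eq:lambda} and the definition of $\Gamma$.
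\end{proof}

\appendix
\section{Approximately log-concave functions}

\begin{proof}[Proof of Proposition \ref{prop:envelope}]
We first prove by induction on $k$ that
\begin{align}
\prod_{i=1}^kq(t_i)\leq B^kq(t+2\delta)^k\quad\text{whenever }t_1+\dots+t_k\leq kt.\label{eq:jensen}
\end{align}
This is clear if all $t_i\leq t+\delta$, and in particular if $k=1$. Otherwise there are indices with $t_i\leq t+\delta<t_j$. The hypothesis with $s=t+\delta$ gives
\[
q(t_i)q(t_j)\leq B\,q(t+2\delta)\,q(t_i+t_j-t).
\]
The number $t_i+t_j-t$ and the other $k-2$ numbers have sum at most $(k-1)t$, so the induction hypothesis applies to them.

Define $\cJ(t)$ as the infimum of $-\frac1k\sum_{i=1}^k\log q(t_i)$ over all $k\geq1$ and all $t_1,\dots,t_k$ whose sum is at most $kt$. The choice $k=1$ gives $q(t)\leq e^{-\cJ(t)}$, and \eqref{eq:jensen} gives $e^{-\cJ(t)}\leq Bq(t+2\delta)$. The function $\cJ$ is nonincreasing. Concatenating lists shows that it satisfies the convexity inequality for rational weights. Approximating the weight of the left point from above, and using monotonicity, extends the inequality to all weights.
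\end{proof}

\end{document}
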